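# Envelope-Reweighted Hard Thresholding for Robust Recovery of Sparse Delay–Doppler Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sparse delay–Doppler channel can concentrate its output on a few samples, so that the signal itself resembles impulsive noise. We show that such channels can still be recovered at nearly linear sparsity, with arbitrary path gains, when a small constant fraction of the samples carries arbitrary errors. We assume integer delays and Doppler shifts and a random unimodular pilot of length $m$. The algorithm is ℓ_p-reweighted hard thresholding, $0\le p\le1$, with a time-varying smoothing parameter fitted by quantile regression. It converges linearly to every channel with $K\le cm/\log^5m$ paths, with polynomial-time iterations, in two settings. In the first, the Doppler shifts lie in the band of an OTFS frame and each symbol contains a small fraction of impulses. In the second, the Doppler shifts are unrestricted, at most $d\le c\sqrt{m/\log m}$ paths share a delay, and the impulse positions are random. In the second setting the standard convex program can fail, for every tuning, once $Kd$ exceeds a constant multiple of $m$. Exhaustive search removes the restriction on $d$. For prime $m$, however, statistical query algorithms with effective sample size $m/\log^2m$ need superpolynomially many queries for stable recovery at $d=m^{1/2+\varepsilon}$. The main tool is a uniform inequality that bounds the output of every sparse channel by a constant multiple of its fading envelope, up to a small remainder.**

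***Index Terms*—Robust recovery, impulsive noise, iterative hard thresholding, OTFS, Gabor matrices, statistical queries**

## I. Introduction

Delay–Doppler channel estimation is a basic task in radar and in OTFS modulation [1], where the noise is often impulsive [2]. We consider the model
$$y=\Phi x+e,\qquad(\Phi x)_t=\frac1{\sqrt m}\sum_{j,l\in\mathbb Z_m}x_{jl}\,\omega^{lt}\,\xi_{t-j},\quad t\in\mathbb Z_m,\tag{1}$$
where $\omega=e^{2\pi\mathrm i/m}$ and $x_{jl}$ is the gain of the path with delay $j$ and Doppler shift $l$. At most $K$ gains are nonzero. The pilot symbols $\xi_t$ are known, independent, symmetric and of modulus one. BPSK, QPSK and uniform phases are examples.

The matrix $\Phi$ has the restricted isometry property (RIP) for $K$ nearly linear in $m$ [3], which settles the problem for light-tailed noise. For impulsive noise, Lorentzian [4] and Huber [5] versions of hard thresholding have been proposed. Bharti, Mukhopadhyay and Murmu [6], motivated in part by OTFS, introduced iteratively reweighted hard thresholding (IRHT) for the ℓ_p loss. Their error bound is proportional to $\|e\|_2$, so one large impulse makes it uninformative.

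Guarantees that ignore the size of the impulses are known for other matrices. A constant fraction of errors can be corrected with independent Gaussian rows [7], and with randomly subsampled Gaussian convolutions at sparsity below the square root of the dimension [8]. Several structured ensembles tolerate an inverse polylogarithmic fraction [9]. For bounded orthogonal systems, a constant fraction of randomly placed errors can be corrected if the signal has random signs [10], [11]. Fourier-sparse functions with randomly placed outliers are studied in [12]. We know of no result for (1) that combines arbitrary gains, nearly linear sparsity and a constant fraction of impulses.

The obstacle is the Dirac comb [13]. If $d$ divides $m$, then $d$ paths with a common delay can produce an output supported on $m/d$ samples. Some restriction on the impulse positions is therefore necessary. Even for random positions, a rule that suppresses large residuals also suppresses this signal. We resolve this by estimating, in every iteration, the times at which the residual signal may be large.

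Our contributions are the following:

1) We prove that, for $K\le cm/\log^5m$, the output of every $K$-sparse channel is bounded by a constant multiple of its fading envelope, up to a small ℓ₂ remainder (Theorem 3.1).
2) We give a reweighted algorithm whose error has the order of the RIP bound for an oracle that knows the impulse positions (Theorem 3.2). Its iterations take polynomial time for OTFS frames with a small fraction of impulses in each symbol. They also do so for unrestricted Doppler shifts and random impulse positions, provided $m\ge C(K\log^5m+d^2\log m)$, where $d$ bounds the number of paths per delay. For independent noise, including α-stable noise, it attains the error order of Gaussian noise (Corollary 3.1).
3) We show that the standard convex program needs $m$ of order at least $Kd$ (Proposition 4.1). For prime $m$, we show that the exponent in $d^2$ cannot be lowered by statistical query algorithms (Theorem 4.1), although exhaustive search removes this term.

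The tolerated fraction of impulses is an absolute constant. We have not optimized it, and the value proved here is very small.

**Notations:** Moduli, positive parts $(\cdot)_+$, powers and inequalities of vectors are entrywise. The restriction of $v$ to $T$ is $v_T$, and $\hat v_l=m^{-1}\sum_tv_t\omega^{-lt}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The restricted isometry constant of $\Phi$ of order $K$ is $\delta_K$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Throughout, $m\ge3$ and $\eta=10^{-7}$. A set $T\subset\mathbb Z_m$ is *η-random* if it contains each point independently with probability at most $\eta$.

## II. Algorithm for the delay–Doppler problem

The *envelope* of a channel $h$ is the vector $s_h\ge0$ given by
$$s_h(t)^2=\mathbb E|(\Phi h)_t|^2=\frac1m\sum_j\Big|\sum_lh_{jl}\omega^{lt}\Big|^2.\tag{2}$$
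It does not depend on the pilot, and $\|s_h\|_2=\|h\|_2$.

The algorithm uses a set $\mathcal M$ of $K$-sparse channels and a closed cone $\mathcal C\subset\mathbb R_+^m$ of candidate squared envelopes. We treat three settings.

- **(A) OTFS frame.** Here $m=MN$, and time is split into $N$ blocks (symbols) of $M$ consecutive samples. The set $\mathcal M$ consists of the $K$-sparse channels whose Doppler shifts lie in a known interval of $N$ consecutive residues. The cone $\mathcal C$ consists of the nonnegative vectors that are constant on each block.
- **(B) Unrestricted Doppler shifts.** The set $\mathcal M$ consists of the $K$-sparse channels with at most $d$ paths at each delay, and $\mathcal C=\{v\ge0:\sum_l|\hat v_l|\le2d\,\hat v_0\}$.
- **(C) All sparse channels.** The set $\mathcal M$ consists of all $K$-sparse channels, and $\mathcal C=\{s_h^2:\|h\|_0\le2K\}$.

Let $H_{\mathcal M}$ return a nearest point of $\mathcal M$. In (A) it keeps the $K$ largest entries in the band, and in (C) the $K$ largest entries. In (B) it keeps the $d$ largest entries at each delay and then the $K$ largest of those.

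---

**Algorithm 1** Envelope-reweighted hard thresholding

**Input:** order $p\in[0,1]$, noise floor $\sigma\ge0$.
**Initialize:** $x^0=0$.
**for** $k=0,1,\dots$ **do**

1) **Residual:** $r=y-\Phi x^k$ and $b=(|r|-\sigma)_+^2$.
2) **Envelope update:** choose
$$v\in\arg\min_{u\in\mathcal C}\ \sum_t\big[(b_t-u_t)_++4\eta u_t\big],\qquad\epsilon_t=\sigma+\sqrt{v_t}.\tag{3}$$
3) **Weight update:** $D_k=\operatorname{diag}(w)$, where $w_t=1$ if $|r_t|\le\epsilon_t$ and $w_t=(\epsilon_t/|r_t|)^{2-p}$ otherwise.
4) **Channel update:** $x^{k+1}=H_{\mathcal M}(x^k+\Phi^*D_kr)$.

**end for**

---

The weights are within a factor of two of $\epsilon_t^{2-p}(|r_t|^2+\epsilon_t^2)^{(p-2)/2}$. They are thus the IRHT weights of [6], rescaled, with a smoothing parameter that depends on time. Step 2 is a quantile regression [14]. It extends the choice of a single scale from order statistics, as in [4], [15]. Step 4 is model-based hard thresholding [16], [17].

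In (A), a solution of (3) is the $\lceil4\eta M\rceil$-th largest $b_t$ in each block. In (B), (3) is a second-order cone program with $O(m)$ variables. In (C) it calls for an exhaustive search.

**Lemma 2.1.** *For $\epsilon\ge0$ and $r\in\mathbb C$, let $\psi_\epsilon(r)=r$ if $|r|\le\epsilon$ and $\psi_\epsilon(r)=r(\epsilon/|r|)^{2-p}$ otherwise. Then $\psi_\epsilon(r)$ is 1-Lipschitz in $r$ and 2-Lipschitz in $\epsilon$. Moreover,*
$$|\psi_\epsilon(r)|\le\epsilon,\qquad|\psi_\epsilon(r)-r|\le2(|r|-\epsilon)_+.$$

*Proof.* The function is continuous. For $|r|>\epsilon$, put $\rho=\epsilon/|r|<1$. Then $|\psi_\epsilon(r)|=\epsilon\rho^{1-p}$. The radial and tangential derivatives in $r$ have moduli $(1-p)\rho^{2-p}$ and $\rho^{2-p}$, and they are orthogonal. The derivative in $\epsilon$ has modulus $(2-p)\rho^{1-p}$. The last claim follows from $r=\psi_{|r|}(r)$. ∎

## III. Analysis of the algorithm

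The first result shows that the envelope is the right scale for the residual.

**Theorem 3.1.** *Let $\tau\ge4$, $0<\delta\le1$ and $m\ge C(\tau/\delta)^4K\log^5m$. With probability at least $1-m^{-3}$, every $K$-sparse $h$ satisfies*
$$\big\|(|\Phi h|-\tau s_h)_+\big\|_2\le\big(9e^{-\tau^2/13}+\delta\big)\|h\|_2.\tag{4}$$

*Proof.* See Appendix A. ∎

**Remark III.1.** For a fixed $h$, a bound of this form in expectation follows from Hoeffding's inequality. The content of (4) is that $h$ may depend on the pilot while $\tau$ remains a constant. The closest result we know is the growth property of random circulant matrices in [18]. It concerns constant envelopes and carries polylogarithmic factors. In our argument, such a factor in $\tau$ would force the fraction of impulses to tend to zero.

We impose the following conditions on the impulse set $T$.

**Assumption 1.** In (A), $T$ is any set with at most $2\eta M$ points in each block. In (B), $T$ is η-random and $m\ge Cd^2\log m$. In (C), $T$ is η-random. In all three settings, $m\ge CK\log^5m$.

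**Lemma 3.1.** *In each setting, for every $h\in\mathcal M-\mathcal M$ there is $v^h\in\mathcal C$ with*
$$v^h\ge s_h^2,\qquad\|v^h\|_1\le6\|h\|_2^2.\tag{5}$$
*Under Assumption 1 we also have*
$$\|v_T\|_1\le2\eta\|v\|_1\quad\text{for all }v\in\mathcal C,\tag{6}$$
*surely in (A), and with probability at least $1-4m^{-3}$ in (B) and (C).*

*Proof.* **Setting (A):** Property (6) is immediate. For (5) we use the large sieve, following the idea of Donoho and Logan [19]. It states that, for points $\alpha_i$ that are $1/N$-separated modulo one and $l$ ranging over $N$ consecutive integers [20],
$$\sum_i\Big|\sum_lc_le^{2\pi\mathrm il\alpha_i}\Big|^2\le2N\|c\|_2^2.$$
On block $i$, let $v^h$ equal the maximum of $s_h^2$, attained at $t_i$. Color the blocks with three colors so that cyclically adjacent blocks differ. The points $t_i/m$ of each color are $1/N$-separated. Applying the inequality to every color and every delay gives
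$$\|v^h\|_1=M\sum_is_h(t_i)^2\le\frac{6MN}m\|h\|_2^2=6\|h\|_2^2.$$

In the other two settings we take $v^h=s_h^2$. Since (6) passes to subsets of $T$, we may assume that all inclusion probabilities equal $\eta$.

**Setting (B):** Each delay of $h$ carries at most $2d$ paths. By (2), the Fourier coefficients of $s_h^2$ have absolute sum at most
$$\frac1m\sum_j\Big(\sum_l|h_{jl}|\Big)^2\le\frac{2d}m\|h\|_2^2.$$
Hence $s_h^2\in\mathcal C$. By Hoeffding's inequality, with probability at least $1-4m^{-3}$ we have $|\sum_t(1_T(t)-\eta)\omega^{lt}|\le2\sqrt{m\log m}$ for all $l$. On this event, every $v\in\mathcal C$ satisfies
$$\|v_T\|_1-\eta\|v\|_1=\sum_l\hat v_l\sum_t(1_T(t)-\eta)\omega^{lt}\le4d\sqrt{\frac{\log m}m}\,\|v\|_1\le\eta\|v\|_1.$$

**Setting (C):** We use the RIP of random partial Fourier matrices [21]. If $\eta m\ge CK\log^5m$, then with probability at least $1-m^{-3}$,
$$\sum_{t\in T}|f(t)|^2\le2\eta\sum_t|f(t)|^2$$
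for every $f$ on $\mathbb Z_m$ with at most $2K$ frequencies. Summing over the delays in (2) gives (6). ∎

For a noise vector $e$, define
$$\nu=\big\|\big((|e|-\sigma)_+\big)_{T^c}\big\|_2.$$
The next lemma shows that the reweighted residual is close to the clean residual plus bounded noise.

**Lemma 3.2.** *Assume (5) and (6). Let $x\in\mathcal M$ and $h=x-x^k$, and suppose that $a=(|\Phi h|-10s_h)_+$ satisfies $\|a\|_2\le\|h\|_2/100$. Then*
$$D_kr=\Phi h+\psi_\sigma(e)+q,\qquad\|q\|_2\le\tfrac19\|h\|_2+6\nu.\tag{7}$$

*Proof.* Put $z=\Phi h$ and $e'=(|e|-\sigma)_+$. Since $r=z+e$, we have $\sqrt b\le10s_h+a+e'$. Hence
$$b\le300v^h+3a^2+3e'^2.$$
Compare the minimizer $v$ in (3) with $300v^h$. On $T$ use $(b-v)_+\ge b-v$ and $(b-300v^h)_+\le b$. The sums of $b$ over $T$ cancel, leaving
$$\sum_{t\notin T}(b_t-v_t)_+-\|v_T\|_1+4\eta\|v\|_1\le3\|a\|_2^2+3\nu^2+7200\eta\|h\|_2^2.$$
By (6), $4\eta\|v\|_1\ge2\|v_T\|_1$. Therefore
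$$\sum_{t\notin T}(b_t-v_t)_++\|v_T\|_1\le3\|a\|_2^2+3\nu^2+7200\eta\|h\|_2^2.\tag{8}$$

We now bound $q_t=\psi_{\epsilon_t}(r_t)-z_t-\psi_\sigma(e_t)$ using Lemma 2.1. For $t\notin T$,
$$|q_t|\le|\psi_{\epsilon_t}(r_t)-r_t|+|e_t-\psi_\sigma(e_t)|\le2\big(\sqrt{b_t}-\sqrt{v_t}\big)_++2e'_t,$$
so $|q_t|^2\le8(b_t-v_t)_++8e_t'^2$. For $t\in T$, the two Lipschitz bounds give $|q_t|\le2\sqrt{v_t}+2|z_t|$, so $|q_t|^2\le8v_t+8|z_t|^2$. Also, by (5) and (6),
$$\|z_T\|_2^2\le200\|v^h_T\|_1+2\|a\|_2^2\le2400\eta\|h\|_2^2+2\|a\|_2^2.$$
Combining these bounds with (8),
$$\|q\|_2^2\le8\big(5\|a\|_2^2+9600\eta\|h\|_2^2+4\nu^2\big)\le\tfrac1{81}\|h\|_2^2+32\nu^2.\qquad∎$$

**Theorem 3.2.** *Under Assumption 1, the following holds with probability at least $1-m^{-2}$. For every $x\in\mathcal M$, $e\in\mathbb C^m$, $p\in[0,1]$, $\sigma\ge0$ and $k\ge0$,*
$$\|x^k-x\|_2\le2^{-k}\|x\|_2+26\nu+6\sqrt K\,\|\Phi^*\psi_\sigma(e)\|_\infty.\tag{9}$$
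*In particular, for $\sigma=0$,*
$$\|x^k-x\|_2\le2^{-k}\|x\|_2+26\|e_{T^c}\|_2,\tag{10}$$
*whatever the values of $e$ on $T$. In (A), the conclusion holds simultaneously for all admissible $T$.*

*Proof.* By [3, Thm. 1.3 and Sec. 5], the condition $m\ge CK\log^4m$ gives $\delta_{3K}\le0.1$ with probability at least $1-m^{-3}$. Apply Theorem 3.1 with sparsity $2K$, $\tau=10$ and $\delta=0.005$. The factor in (4) is then below $1/100$. Together with Lemma 3.1, these events have probability at least $1-6m^{-3}\ge1-m^{-2}$. On their intersection, Lemma 3.2 applies at every iteration.

Let $h=x-x^k$ and $u=x^k+\Phi^*D_kr$. Since $\|x^{k+1}-u\|_2\le\|x-u\|_2$,
$$\|x^{k+1}-x\|_2^2\le2\operatorname{Re}\langle x^{k+1}-x,\,u-x\rangle.$$
By (7),
$$u-x=(\Phi^*\Phi-I)h+\Phi^*q+\Phi^*\psi_\sigma(e).$$
The supports of $x,x^k,x^{k+1}$ together contain at most $3K$ points. Hence
$$\begin{aligned}\|x^{k+1}-x\|_2&\le2\delta_{3K}\|h\|_2+2\sqrt{1+\delta_{3K}}\,\|q\|_2+2\sqrt{2K}\,\|\Phi^*\psi_\sigma(e)\|_\infty\\&\le\tfrac12\|h\|_2+13\nu+3\sqrt K\,\|\Phi^*\psi_\sigma(e)\|_\infty.\end{aligned}$$
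Iterating gives (9). Since $\psi_0=0$, (10) follows. ∎

**Remark III.2.** If (3) is solved only to additive accuracy $\zeta$, the right side of (8) increases by $\zeta$, and that of (9) by $C\sqrt\zeta$. A standard polynomial-time solver therefore suffices in (B).

**Corollary 3.1.** *Let the $e_t$ be independent of one another and of the pilot, with $\mathbb P(|e_t|>\sigma)\le\eta$. Assume the conditions on $m$ in Assumption 1, and in (A) also $M\ge C\log m$. With probability at least $1-2m^{-2}$, for all $x\in\mathcal M$ and all $k$,*
$$\|x^k-x\|_2\le2^{-k}\|x\|_2+30\sigma\sqrt{K\log m}.$$

*Proof.* The set $T=\{t:|e_t|>\sigma\}$ is η-random and gives $\nu=0$. In (A), Chernoff's bound shows that it is admissible except with probability $Ne^{-\eta M/3}\le m^{-3}$.

Given $e$, each entry of $\Phi^*\psi_\sigma(e)$ is a sum of $m$ independent centered terms of modulus at most $\sigma/\sqrt m$. By Hoeffding's inequality, all $m^2$ entries have modulus at most $5\sigma\sqrt{\log m}$, except with probability $4m^{-4}$. Now apply (9). ∎

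**Remark III.3.** For symmetric α-stable noise of scale $\gamma$, with any $0<\alpha<2$, one can take $\sigma=C_\alpha\gamma$. The limiting error is then $O_\alpha(\gamma\sqrt{K\log m})$, whereas $\|e\|_2$ is typically of order $\gamma m^{1/\alpha}$. Over all $K$-sparse channels, the order $\sqrt{K\log m}$ cannot be improved even for Gaussian noise [22].

## IV. Limits of robust recovery

We first compare Algorithm 1 with the standard convex approach [10], [11],
$$\min_z\ \lambda\|z\|_1+\|y-\Phi z\|_1.\tag{11}$$

**Proposition 4.1.** *Let $d$ divide both $m$ and $K$, and suppose that $K\le m$ and $\delta_K\le1$. If $Kd|T|>2m^2$, there are a channel $x$ as in (B) and an error $e$ supported on $T$ such that $x$ does not solve (11) for any $\lambda\ge0$.*

*Proof.* Let $x_{jl}=1$ when $0\le j<K/d$ and $l$ is a multiple of $m/d$, and let the other gains vanish. Take $e=1_T$. The objective at $x$ equals $\lambda K+|T|$.

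The vector $\Phi x$ is supported on the $m/d$ multiples of $d$, so $\|\Phi x\|_1\le\sqrt{2mK/d}$. Comparison with $z=0$ shows that optimality of $x$ requires $\lambda\le\sqrt{2m/(Kd)}$.

The columns of $\Phi$ with delay zero form an orthonormal basis. Thus $e=\Phi z'$ for some $z'$ with $\|z'\|_1\le\sqrt{m|T|}$. Comparison with $z=x+z'$ requires $\lambda\ge\sqrt{|T|/m}$. The two requirements are incompatible. ∎

For $|T|\approx\eta m$ and $K\approx m/\log^6m$, program (11) therefore fails already for polylogarithmic $d$. Algorithm 1 succeeds up to $d=c\sqrt{m/\log m}$.

We next give evidence that this square root is a computational limit, in the statistical query model of [23]. An algorithm knows the pilot and adaptively submits functions $\phi:\mathbb Z_m\times\mathbb C\to[0,1]$. The oracle $\mathrm{VSTAT}(n_0)$ may return any number within
$$\max\Big\{\frac1{n_0},\sqrt{\frac{\mu(1-\mu)}{n_0}}\Big\}\quad\text{of}\quad\mu=\frac1m\sum_t\mathbb E\,\phi(t,y_t).$$
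The model is meant to capture methods that use the data through averages, such as reweighted gradients. The parameter $n_0$ is an effective sample size.

**Theorem 4.1.** *Fix $0<\varepsilon<1/2$. There is $c_\varepsilon>0$ such that the following holds for every sufficiently large prime $m$ and every unimodular pilot. There are a null model and a family of alternatives, all of the form (1) with independent samples and an η-random set $T$, such that:*

1) *Under the null, $x=0$ and $e_{T^c}=0$.*
2) *Under each alternative, $x\ne0$ has one delay and at most $m^{1/2+\varepsilon}$ paths, and $\|e_{T^c}\|_2\le2(\log m)^{-1/3}\|x\|_2$.*
3) *No algorithm making at most $m^{c_\varepsilon\log\log m}$ queries to $\mathrm{VSTAT}(m/\log^2m)$ decides correctly, with probability at least $2/3$, under the null and under every alternative.*

*Proof.* See Appendix B. ∎

**Remark IV.1.** Any method with the guarantee (10) solves this testing problem. For a random pilot, Algorithm 1 in setting (C) does so with high probability. Thus the obstruction is not a lack of information in the $m$ samples. With a single delay, the theorem also applies to the sparse Fourier transform with randomly placed outliers. It is not a lower bound for all polynomial-time algorithms. Its small noise off $T$ depends on $x$, so it does not cover the noise model of Corollary 3.1.

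**Remark IV.2.** The exponent $1/2$ is sharp within the query model. Consider any single-delay alternative with $d$ paths that obeys the noise bound in 2), and put $v=|\Phi x|^2$. Then $\sum_l|\hat v_l|\le d\hat v_0$ and
$$\sum_tv_t\,\mathbb P(y_t=0)\le\mathbb E\big(\|v_T\|_1+\|e_{T^c}\|_2^2\big)\le(\eta+o(1))\|v\|_1.$$
So $t\mapsto\mathbb P(y_t\ne0)-\eta$ has a Fourier coefficient of modulus at least $1/(2d)$. This function vanishes under the null of Appendix B. Hence $2m$ queries suffice when $d\le c\sqrt m/\log m$.

## Appendix A: Proof of Theorem 3.1

We first treat a Gaussian pilot. We split it into orthogonal pieces, chosen from successive approximations of the channel, so that the output is nearly a martingale with the envelope as its square function. We then control this martingale by a potential, in the spirit of the martingale inequalities of Burkholder [24].

**A potential function:** Fix $\tau\ge2$ and put $\kappa=2e^{-\tau^2/2}$. Define
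$$F(u)=\begin{cases}\kappa(e^{u/2}-1),&0\le u\le\tau^2,\\u-\tau^2+2-\kappa,&u\ge\tau^2.\end{cases}$$
Then $F$ is continuously differentiable and $0<F'\le1$. For $z\in\mathbb C$ and $v>0$, let $\Psi(z,v)=vF(|z|^2/v)$. Extend $\Psi$ continuously by $\Psi(z,0)=|z|^2$.

**Lemma A.1.** *We have $\sqrt{\Psi(z,v)}\ge(|z|-\tau\sqrt v)_+$, and $\sqrt\Psi$ is τ-Lipschitz in $z$. If $\zeta$ is standard complex Gaussian and $v,s\ge0$, then*
$$\mathbb E\,\Psi(z+\sqrt s\,\zeta,\,v+s)\le\Psi(z,v)+6e^{-\tau^2/2}s.\tag{12}$$

*Proof.* By continuity we may assume $v>0$. Put $u=|z|^2/v$. The first claim follows from $F(u)\ge(u-\tau^2)_+$.

The squared derivative of $\sqrt\Psi$ with respect to $|z|$ is $uF'^2/F\le uF'/F$. The last ratio is at most $1+u/2$ on $(0,\tau^2]$, and it decreases afterwards. So it never exceeds $1+\tau^2/2\le\tau^2$.

For (12), we compute
$$(\partial_v+\partial_z\partial_{\bar z})\Psi=F+(1-u)F'+uF''.$$
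For $u<\tau^2$ this equals $\kappa[e^{u/2}(3/2-u/4)-1]\le\kappa(e^2/2-1)\le3\kappa$. For $u>\tau^2$ it equals $3-\kappa-\tau^2<0$. The gradient of $\Psi$ in $z$ is Lipschitz, so Gaussian integration by parts applies. It shows that the derivative in $s$ of the left side of (12) is at most $3\kappa$. ∎

**Approximating the channel:** Write $\Phi h=A_h\xi$, where $A_h=m^{-1/2}\sum_{j,l}h_{jl}U_{jl}$ and the $U_{jl}$ are the unitary time–frequency shifts. The row norms of $A_h$ are $s_h(t)$, and $\|A_h\|_F=\|h\|_2$. Put $\Delta=\sqrt{K/m}$. For $K$-sparse unit vectors $h$ we have $\|A_h\|\le\Delta$. Taking the supremum over these $h$, define
$$Z_\tau(g)=\sup_h\big\|(|A_hg|-\tau s_h)_+\big\|_2.$$
This function of $g\in\mathbb C^m$ is convex and Δ-Lipschitz.

We use Maurey's empirical method, as in [3]. Each $A_h$ is a convex combination of the $4m^2$ matrices $\pm\sqrt2\Delta U_{jl}$ and $\pm\mathrm i\sqrt2\Delta U_{jl}$. By the matrix Hoeffding inequality [25], some average of $L$ of them lies within $C\Delta\sqrt{\log m/L}$ of $A_h$ in operator norm. There are at most $(4m^2)^L$ such averages.

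From now on $j$ indexes scales. Let $J=\lceil\log_2m\rceil$ and $u_j=2^{-j}\Delta$. For each $A=A_h$ we can fix matrices $A_0=0,A_1,\dots,A_J$ with $\|A-A_j\|\le u_j$. We can do so in such a way that the number of possible prefixes $(A_1,\dots,A_j)$ is at most $e^{H_j/2}$, where
$$H_j=C_14^j\log^2m,\qquad u_j\sqrt{H_j}=\sqrt{C_1}\,\Delta\log m.\tag{13}$$
Here $C_1$ is a large absolute constant.

**Splitting the pilot:** Fix $\beta\in(0,1/2]$ and put $\lambda_j=u_j/\beta$. Start with $Q_0=I$. Let $P_j$ be the orthogonal projection onto the span of the right singular vectors of $A_jQ_{j-1}$ with singular value above $\lambda_j$. Set
$$Q_j=Q_{j-1}-P_j,\qquad B_j=A_jP_j,\qquad B=\sum_{j=1}^JB_j,\qquad r_j=\operatorname{rank}P_j.$$
The $P_j$ have mutually orthogonal ranges. Both $P_j$ and $B_j$ depend only on the prefix of length $j$. By construction $\|A_jQ_j\|\le\lambda_j$, and
$$\|B_j\|\le\lambda_{j-1}+u_{j-1}+u_j\le4\lambda_j,\qquad u_j\sqrt{r_j}\le\beta\|B_j\|_F.\tag{14}$$
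The second bound gives $\|B_j\|_F\le\|AP_j\|_F+\beta\|B_j\|_F$. Hence $\|B_j\|_F\le2\|AP_j\|_F$ and $\sum_j\|B_j\|_F^2\le4$.

Moreover,
$$A-B=\sum_j(A-A_j)P_j+AQ_J,\qquad\|AQ_J\|\le2\lambda_J\le\frac{2\Delta}{\beta m}.\tag{15}$$
The summands are orthogonal in the Frobenius inner product. Therefore (14) yields
$$\|A-B\|_F\le2\beta+2\Delta/\beta.\tag{16}$$

**The Gaussian estimate:** Let $g$ be standard complex Gaussian. For a fixed prefix, put $z^j=\sum_{i\le j}B_ig$, and let $v^j_t$ be the squared norm of row $t$ of $\sum_{i\le j}B_i$. Define $G_0=0$ and
$$G_j=\Big(\sum_t\Psi(z^j_t,v^j_t)\Big)^{1/2}.$$

Condition on $P_1g,\dots,P_{j-1}g$. Then $z^{j-1}$ is fixed, and $(B_jg)_t$ is centered complex Gaussian with variance $v^j_t-v^{j-1}_t$. By (12), the conditional mean of $G_j^2$ is at most
$$G_{j-1}^2+6e^{-\tau^2/2}\|B_j\|_F^2.$$
No independence between the coordinates is needed here. By Lemma A.1 and (14), $G_j$ is a $4\tau\lambda_j$-Lipschitz function of $P_jg$.

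A Λ-Lipschitz function of a standard complex Gaussian vector exceeds its mean by $\Lambda\sqrt H$ with probability at most $e^{-H}$. So, except with probability $2e^{-H_j}$,
$$G_j\le\big(G_{j-1}^2+6e^{-\tau^2/2}\|B_j\|_F^2\big)^{1/2}+4\tau\lambda_j\sqrt{H_j},\qquad\|P_jg\|_2\le\sqrt{r_j}+\sqrt{H_j}.\tag{17}$$
Take a union bound over all $j$ and all prefixes. Then (17) holds for all of them, and $\|g\|_2\le2\sqrt m$, except with probability $2\sum_je^{-H_j/2}+e^{-m}\le m^{-2}$.

On this event we iterate (17), using that $u\mapsto\sqrt{u^2+a}$ is increasing and 1-Lipschitz on $[0,\infty)$ for $a\ge0$. With (13), this gives
$$G_J\le\Big(6e^{-\tau^2/2}\sum_j\|B_j\|_F^2\Big)^{1/2}+4\tau\sum_j\lambda_j\sqrt{H_j}\le5e^{-\tau^2/4}+\frac{C\tau J\Delta\log m}\beta.$$
By (13)–(15), (17) and the Cauchy–Schwarz inequality,
$$\|(A-B)g\|_2\le2\beta\sqrt J+CJ\Delta\log m+4\Delta/\beta.$$
The vectors of row norms of $A$ and $B$ differ in ℓ₂ by at most $\|A-B\|_F$. Hence Lemma A.1 gives
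$$\big\|(|Ag|-\tau s_h)_+\big\|_2\le G_J+\|(A-B)g\|_2+\tau\|A-B\|_F.$$
Using (16) and taking the supremum over $h$,
$$Z_\tau(g)\le5e^{-\tau^2/4}+4\beta\tau\sqrt J+\frac{C\tau J\Delta\log m}\beta.$$

Choose $\beta=\delta/(32\tau\sqrt J)$. If $m\ge C(\tau/\delta)^4K\log^5m$, each of the last two terms is at most $\delta/8$. On the exceptional event we use $Z_\tau(g)\le\Delta\|g\|_2$. By the Cauchy–Schwarz inequality, this event contributes at most $\sqrt K/m\le\delta/8$ to the mean. Thus
$$\mathbb EZ_\tau(g)\le5e^{-\tau^2/4}+3\delta/8.\tag{18}$$

**Unimodular pilots:** Take $g$ independent of $\xi$, and put $g'_t=\xi_t\operatorname{sgn}(\operatorname{Re}g_t)\,g_t$. By symmetry of $\xi$, the unimodular factors $\xi_t\operatorname{sgn}(\operatorname{Re}g_t)$ are independent of $g$. So $g'$ is standard complex Gaussian. Also $\mathbb E[g'\mid\xi]=\xi/\sqrt\pi$.

Now let $\tau\ge4$, so that $\tau/\sqrt\pi\ge2$. Jensen's inequality and (18) give
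$$\mathbb EZ_\tau(\xi)\le\sqrt\pi\,\mathbb EZ_{\tau/\sqrt\pi}(g')\le9e^{-\tau^2/13}+2\delta/3.$$
By Talagrand's inequality [26, Thm. 2.1.13], a convex Δ-Lipschitz function of independent complex variables of modulus at most one exceeds its mean by $u$ with probability at most $Ce^{-cu^2/\Delta^2}$. For $u=\delta/3$ this is at most $m^{-3}$. Homogeneity in $h$ gives (4). ∎

## Appendix B: Proof of Theorem 4.1

We hide a product of Fejér kernels among the impulses. Fix an integer $L>8$ with $(1+2\varepsilon)\log(L/8)>(1+\varepsilon)\log(2L)$, and put
$$r=\Big\lfloor\frac{(1/2+\varepsilon)\log m}{\log2L}\Big\rfloor,\qquad\Lambda=(\log m)^{1/3},\qquad k=\Big\lfloor\frac{\log\Lambda}{\log2L}\Big\rfloor.$$
For large $m$,
$$m(8/L)^{2r}\le m^{-\varepsilon}.\tag{19}$$

**The channels:** Let $\varphi(u)=|L^{-1}\sum_{l=0}^{L-1}\omega^{lu}|^2$. Then $0\le\varphi\le1=\varphi(0)$. Its frequencies lie in $(-L,L)$, and its constant coefficient is $1/L$. Draw $a_1,\dots,a_r,t_0$ independently and uniformly from $\mathbb Z_m$, and set
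$$f(t)=\prod_{j=1}^r\varphi\big(a_j(t-t_0)\big),\qquad S=\{t:f(t)\ge8^{-r}\}.$$
Let $x$ have delay zero and gains $x_{0l}=\hat f_l$, so that $(\Phi x)_t=\xi_tf(t)/\sqrt m$. It has at most $(2L)^r\le m^{1/2+\varepsilon}$ paths. Since $f(t_0)=1$, we have $\|x\|_1\ge1$, and hence $\|x\|_2^2\ge(2L)^{-r}$.

Call $(u_1,\dots,u_s)$ *free* if $\sum_in_iu_i\not\equiv0\pmod m$ for every nonzero integer vector $n$ with all $|n_i|<L$. For a free tuple, expanding $\varphi$ shows that only the constant terms survive the average over each $a_j$. Thus
$$\mathbb E_a\prod_{i=1}^sf(t_0+u_i)=L^{-rs}.\tag{20}$$

Every single $u\ne0$ is free. So the mean of $m^{-1}\sum_{t\notin S}f(t)^2$ is at most $8^{-r}L^{-r}$. By Markov's inequality, with probability at least $1-2^{-r}$,
$$\frac1m\sum_{t\notin S}f(t)^2\le2^{-r}\|x\|_2^2.\tag{21}$$
The alternatives are indexed by the draws that satisfy (21).

**The observations:** Let $\mathcal Z=\{(1+1/\Lambda)^{-i}:0\le i\le\lceil5\Lambda r\rceil\}$. Its smallest element is at most $8^{-r}$. For $t\in S$, round $f(t)$ down to $\tilde f(t)\in\mathcal Z$. The rounding error is at most $f(t)/\Lambda$.

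Let $T$ contain each point independently with probability $\eta$. Under the null, $y_t=0$ off $T$, and $y_t=\xi_tZ_t/\sqrt m$ on $T$, where the $Z_t$ are independent and uniform on $\mathcal Z$. Under an alternative, $y_t=\xi_t\tilde f(t)/\sqrt m$ for $t\in S$, and the other samples are generated as under the null.

By (21), $e=y-\Phi x$ satisfies $\|e_{T^c}\|_2^2\le(\Lambda^{-2}+2^{-r})\|x\|_2^2$. This proves claims 1) and 2) for large $m$.

**Overlap of two draws:** We claim that independent copies $S,S'$ satisfy
$$\mathbb P\big(|S\cap S'|>2\Lambda\big)\le m^{-\varepsilon k}.\tag{22}$$
We pass to an independent subset, as in the Zyablov–Pinsker argument for random linear codes [27].

Fix the shifts $t_0,t_0'$. Call a tuple *good* if its translates by $-t_0$ and by $-t_0'$ are both free. Suppose that appending $t$ destroys a good tuple of length less than $k$. The violated relation has a nonzero coefficient on $t$. Since $m$ is prime and $m>L$, that relation determines $t$. So at most $2(2L)^k\le2\Lambda$ values of $t$ cannot be appended.

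Consequently, if $|S\cap S'|>2\Lambda$, then $S\cap S'$ contains a good $k$-tuple. By (20) and Markov's inequality, a fixed good $k$-tuple lies in $S\cap S'$ with probability at most $(8/L)^{2rk}$. A union bound over at most $m^k$ tuples, together with (19), proves (22).

**One query:** Put $n_0=m/\log^2m$ and $\chi=|\mathcal Z|/\eta=O(\Lambda\log m)$. For a query $\phi$, let $\bar\phi_t$ be the null expectation of $\phi(t,y_t)$, and let $\mu_0=m^{-1}\sum_t\bar\phi_t$. Replacing $\phi$ by $1-\phi$ if necessary, assume $\mu_0\le1/2$. Let $\mu_f$ be the corresponding mean for the draw $f$.

For $t\in S$, the value of $y_t$ under this draw has null probability $1/\chi$. The query is therefore at most $\min\{1,\chi\bar\phi_t\}\le\sqrt{\chi\bar\phi_t}$ at that value. Also $\bar\phi_t\le\sqrt{\chi\bar\phi_t}$. Hence
$$|\mu_f-\mu_0|\le\frac{\sqrt\chi}m\sum_{t\in S}\sqrt{\bar\phi_t}.$$

Let $\mathcal E$ be the event, over the draw, that $|\mu_f-\mu_0|>\frac14\sqrt{\mu_0/n_0}$, and let $\rho=\mathbb P(\mathcal E)$. If $\mu_0=0$, then $\rho=0$. Otherwise, take expectations on $\mathcal E$ and apply the Cauchy–Schwarz inequality:
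$$\frac\rho4\sqrt{\frac{\mu_0}{n_0}}\le\sqrt{\frac{\chi\mu_0}m}\Big(\sum_t\mathbb P(\mathcal E,\ t\in S)^2\Big)^{1/2}.$$
By (22), the last sum satisfies
$$\sum_t\mathbb P(\mathcal E,\ t\in S)^2=\mathbb E\big[1_{\mathcal E}1_{\mathcal E'}|S\cap S'|\big]\le2\Lambda\rho^2+m^{1-\varepsilon k}.$$
Since $\chi\Lambda n_0/m=O((\log m)^{-1/3})$, it follows that $\rho^2\le m^{1-\varepsilon k}$ for large $m$.

Outside $\mathcal E$, the answer $\mu_0$ is valid for the draw $f$. Indeed, if $\mu_0\le1/n_0$, its error is at most $1/n_0$. Otherwise $|\mu_f-\mu_0|\le\mu_0/4$, so $\mu_f(1-\mu_f)\ge\mu_0/16$, and the error is again within tolerance.

**Adaptive queries:** Fix the internal randomness of the algorithm and answer every query by its null mean. This determines a sequence of queries that does not depend on the draw. Since $k$ is of order $\log\log m$, for small enough $c_\varepsilon$ we have
$$m^{c_\varepsilon\log\log m}\,m^{(1-\varepsilon k)/2}+2^{-r}=o(1).$$
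So, with probability $1-o(1)$, the draw satisfies (21) and all the answers are valid for it. The algorithm then gives the same output as under the null.

Now average over the internal randomness. An algorithm that is correct under the null with probability at least $2/3$ is correct under some alternative with probability at most $1/3+o(1)$. This proves claim 3). ∎

## References

[1] R. Hadani *et al.*, "Orthogonal time frequency space modulation," in *Proc. IEEE WCNC*, 2017.

[2] A. Kumar, S. Jain, and S. Majhi, "Channel estimator and symbol detector for OTFS systems impaired by impulsive noise," *IEEE Commun. Lett.*, vol. 27, no. 10, 2023.

[3] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Commun. Pure Appl. Math.*, vol. 67, no. 11, 2014.

[4] R. E. Carrillo and K. E. Barner, "Lorentzian iterative hard thresholding: Robust compressed sensing with prior information," *IEEE Trans. Signal Process.*, vol. 61, no. 19, 2013.

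[5] E. Ollila, H.-J. Kim, and V. Koivunen, "Robust iterative hard thresholding for compressed sensing," in *Proc. ISCCSP*, 2014.

[6] S. Bharti, S. Mukhopadhyay, and G. Murmu, "Iteratively reweighted algorithms for robust sparse recovery with ℓ_p-norm minimization," manuscript.

[7] S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," arXiv:1809.08055.

[8] S. Dirksen, H. C. Jung, and H. Rauhut, "One-bit compressed sensing with partial Gaussian circulant matrices," arXiv:1710.03287.

[9] P. Zhang, L. Gan, C. Ling, and S. Sun, "Uniform recovery bounds for structured random matrices in corrupted compressed sensing," arXiv:1706.09087.

[10] X. Li, "Compressed sensing and matrix completion with constant proportion of corruptions," *Constr. Approx.*, vol. 37, 2013.

[11] N. H. Nguyen and T. D. Tran, "Exact recoverability from dense corrupted observations via ℓ₁-minimization," *IEEE Trans. Inf. Theory*, vol. 59, no. 4, 2013.

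[12] X. Chen and A. De, "Reconstruction under outliers for Fourier-sparse functions," in *Proc. SODA*, 2020.

[13] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, no. 3, 1989.

[14] R. Koenker and G. Bassett, "Regression quantiles," *Econometrica*, vol. 46, no. 1, 1978.

[15] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk, "Iteratively reweighted least squares minimization for sparse recovery," *Commun. Pure Appl. Math.*, vol. 63, no. 1, 2010.

[16] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, no. 3, 2009.

[17] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, vol. 56, no. 4, 2010.

[18] S. Dirksen and S. Mendelson, "Robust one-bit compressed sensing with partial circulant matrices," arXiv:1812.06719.

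[19] D. L. Donoho and B. F. Logan, "Signal recovery and the large sieve," *SIAM J. Appl. Math.*, vol. 52, no. 2, 1992.

[20] H. L. Montgomery, "The analytic principle of the large sieve," *Bull. Amer. Math. Soc.*, vol. 84, no. 4, 1978.

[21] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Commun. Pure Appl. Math.*, vol. 61, no. 8, 2008.

[22] E. J. Candès and M. A. Davenport, "How well can we estimate a sparse vector?" *Appl. Comput. Harmon. Anal.*, vol. 34, no. 2, 2013.

[23] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques," *J. ACM*, vol. 64, no. 2, 2017.

[24] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, no. 1, 1973.

[25] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

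[26] T. Tao, *Topics in Random Matrix Theory*. American Mathematical Society, 2012.

[27] V. V. Zyablov and M. S. Pinsker, "List concatenated decoding," *Probl. Peredachi Inf.*, vol. 17, no. 4, 1981.
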